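# SIMULTANEOUS BISECTION FOR VECTOR CONTRACTIONS AND RELATED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A map $F$ of $R^n$ is a vector contraction if $|F(x)-F(y)|\le G|x-y|$ for a nonnegative matrix $G$ with spectral radius $\rho(G)<1$. The classical convergence factor is $\rho(G)$, which may be arbitrarily close to one. We show that confining the subproblems of a splitting method to a shrinking box removes the dependence on both $\rho(G)$ and $n$. We assume a starting box that contains the solution and whose half-widths $u$ satisfy $Gu\le u$.

If $G$ is known and each component of $F$ is monotone in each variable in a known direction, then one evaluation of $F$ halves all $n$ sides of the box. Without monotonicity or knowledge of $G$, if each component involves at most $d$ known variables, we obtain the factor $1-1/(d+2)$ with affine subproblems and $1-1/(\sqrt d+2)$ with nonlinear ones. The order $\sqrt d$ is necessary up to a logarithm. The results are proved for variational inequalities over rectangles, where the factor $1/2$ is exactly optimal for deterministic methods. If $Gu\le(1-\gamma)u$, the affine versions run, with slightly weaker factors, in expected time per iteration nearly linear in the number of dependencies and polylogarithmic in $1/\gamma$.

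**Key Words.** Iterative methods, complementarity problem, function splittings, vector contraction, bisection, rate of convergence.

## 1. INTRODUCTION

Iterative methods for large complementarity problems replace the given problem by a sequence of simpler ones. Pang [17] placed many such methods in a single splitting algorithm and described four ways to prove its convergence. Two of them, the monotone approach and the vector-contraction approach, compare vectors component by component and need no symmetry. He left two matters for later work: the speed of the algorithm, and its extension to nonlinear problems by function splittings.

Nonlinear convergence theorems soon followed [10, 18]. In the vector-contraction approach one shows that the algorithmic map satisfies

$$|F(x)-F(y)|\le G|x-y|,\qquad G\ge0,\quad \rho(G)<1. \tag{1}$$

See [9, 16]. The number of iterations guaranteed for each digit of accuracy is then of order $1/(1-\rho(G))$. For discretized differential equations and slowly discounted Markov chains, this number is very large.

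The known general remedies pay in the dimension instead. A map satisfying (1) is a contraction in a weighted Euclidean norm and in a weighted maximum norm. Hence the ellipsoid method of Huang, Khachiyan and Sikorski [12] and the method of Chen, Li and Yannakakis [5] apply, as does that of [2] when $F$ is isotone. Their bounds on the number of evaluations of $F$ all grow with $n$. For linear problems, so do the iteration bounds of interior point methods; see [13]. A nearly linear running time was obtained in [4] for obstacle problems with a symmetric Laplacian matrix.

Our purpose is to show that, when the dependencies are sparse or of known sign, neither price is necessary. We add one safeguard to the splitting algorithm: each subproblem is solved over a box around the current iterate, and the box shrinks on a fixed schedule. The function is available only through its values. It need not be differentiable, convex, a gradient, or a sum of functions of one variable. Given a suitable starting box, we prove the following.

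- For a Z-function whose splitting has an isotone lagged part, and a retained part that increases along the diagonal of the box, the error bound is halved at every iteration (Theorem 1).
- The same is true for a vector contraction with known $G$ and known directions of dependence. Each iteration takes one evaluation and one linear complementarity problem with bounds (Theorem 2).
- For an arbitrary vector contraction with at most $d$ variables in each component, there is a convergence factor depending only on $d$ (Theorem 3).
- The factor $1/2$ is optimal in the class of Theorem 2, and without known directions a dependence on $d$ is unavoidable (Theorem 4).
- Under a strict dominance margin, the affine subproblems can be solved accurately enough in nearly linear time (Theorem 5).

Several ingredients have earlier sources. Shrinking boxes occur in proximity scaling for separable convex programs [11]. All coordinates are bisected at once in dyadic algorithms for total variation minimization [3]. Both of these concern optimization problems whose approximated part is separable. Enclosures computed from one function value and bounds on the slopes are the subject of interval Newton methods [15], and interpolation by averaging is the basis of simplicial methods [20]. We do not know of an earlier rate, independent of dimension and conditioning, for the general nonseparable problems considered here.

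The algorithm is stated in Section 2. Sections 3 and 4 treat the monotone and vector-contraction approaches. Section 5 gives the lower bounds, and Section 6 the cost of the subproblems. The last section lists some limitations.

## 2. THE SAFEGUARDED ALGORITHM

Inequalities, absolute values, maxima and minima of vectors are taken componentwise. We write $e$ for the vector of ones and $e_j$ for the $j$-th unit vector.

Let $f:R^n\to R^n$ be continuous, and let $\Omega$ be a product of nonempty closed intervals $\Omega_i$, possibly unbounded. The variational inequality problem $(f,\Omega)$ asks for $x\in\Omega$ with $(z-x)^Tf(x)\ge0$ for all $z\in\Omega$. Equivalently, for every $i$,

$$\begin{aligned}f_i(x)&\ge0\quad\text{unless }x_i\text{ is the right endpoint of }\Omega_i,\\ f_i(x)&\le0\quad\text{unless }x_i\text{ is the left endpoint of }\Omega_i.\end{aligned}\tag{2}$$

With $\Omega=R^n_+$ this is the complementarity problem. With $\Omega=R^n$ and $f(x)=x-F(x)$ it is the fixed point problem.

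Throughout, we are given $x^0\in\Omega$ and $u>0$ such that $(f,\Omega)$ has a solution $x^*$ with

$$|x^0-x^*|\le u. \tag{3}$$

Section 4 shows how to find such a vector $u$ for a vector contraction.

**Safeguarded Algorithm.** Fix a number $p\ge0$ and put $r_0=1$. Given $x^k$ and $r_k$, set

$$\eta_k=\frac{r_k}{p+2},\qquad \Omega^k=\{y\in\Omega:\ |y-x^k|\le\eta_ku\},\qquad r_{k+1}=(p+1)\eta_k .$$

Choose a continuous model $f^k:\Omega^k\to R^n$ of $f$, and let $x^{k+1}$ be any solution of $(f^k,\Omega^k)$.

The set $\Omega^k$ is a nonempty compact rectangle, so the subproblem has a solution by Brouwer's theorem. The basic algorithm of [17] uses the model $q+Cx^k+By$ and the one-sided restriction $y\ge Ex^k$. Here the restriction is two-sided and shrinks at a prescribed rate.

In each convergence theorem we prove by induction that

$$|x^k-x^*|\le r_ku=\Big(\frac{p+1}{p+2}\Big)^k u. \tag{4}$$

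The box enters through the following observation.

**Lemma 1.** *Suppose that (4) holds at iteration $k$, and that $|x_i^*-x_i^{k+1}|>r_{k+1}u_i$. Let $\sigma$ be the sign of $x_i^*-x_i^{k+1}$. Then*

$$\sigma f_i(x^*)\le0\le\sigma f_i^k(x^{k+1}).$$

**Proof.** Let $\sigma=1$; the other case is symmetric. Both $x_i^{k+1}$ and $x_i^*$ lie in $\Omega_i$. Hence $x_i^*$ is not its left endpoint and $x_i^{k+1}$ is not its right endpoint. Moreover,

$$x_i^{k+1}<x_i^*-r_{k+1}u_i\le x_i^k+(r_k-r_{k+1})u_i=x_i^k+\eta_ku_i .$$

So $x_i^{k+1}$ is not the right endpoint of the $i$-th side of $\Omega^k$. Now apply (2) to both problems. ∎

## 3. THE MONOTONE APPROACH FOR BISECTION

A map is *isotone* if it preserves the componentwise ordering. The map $f$ is a *Z-function* if $x\le w$ and $x_i=w_i$ imply $f_i(x)\ge f_i(w)$. As in [10], we describe a splitting of $f$ by a continuous map $\varphi(y,x)$ with $\varphi(x,x)=f(x)$, in which the second argument is lagged.

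**Theorem 1.** *Suppose that*

*(3.1) $f$ is a Z-function;*

*(3.2) $\varphi(y,\cdot)$ is isotone for every $y$;*

*(3.3) $\varphi_i(y+tu,x)>\varphi_i(y,x)$ for all $i,x,y$ and all $t>0$.*

*Then the safeguarded algorithm with $p=0$ and $f^k(y)=\varphi(y,x^k)$ satisfies*

$$|x^k-x^*|\le2^{-k}u\qquad\text{for all }k.$$

We make three remarks before the proof.

First, for a function splitting $f=g+h$, one takes $\varphi(y,x)=g(y)+h(x)$. The hypotheses then say that $f$ is a Z-function, $h$ is isotone, and $g$ increases strictly along $u$. Each iteration evaluates $h$ once. No Lipschitz constant is involved.

Second, the sign in (3.2) is opposite to the usual one. Theorem 4 of [17] uses $M=B+C$ with $C\le0$, whereas here $C\ge0$. Such splittings overshoot, and the safeguard cannot be dropped. For example, let $f(x)=x$, $B=I-G$ and $C=G\ge0$, where $Gu<u$ and $\Omega=R^n$. Without the box, the iteration matrix is $-(I-G)^{-1}G$. Its spectral radius exceeds one as soon as $\rho(G)>1/2$.

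Third, the theorem also covers hidden orderings of the kind used in Theorem 4′ of [17]. Let $M=B+C$. Suppose that $X$ and $MX$ have nonpositive off-diagonal entries, that $CX\ge0$, and that $Xu>0$ and $BXu>0$. Then

$$\varphi(y,x)=\min(Xy,\ q+BXy+CXx)$$

satisfies (3.1)–(3.3). With $\Omega=R^n$, the vector $Xx^*$ solves the linear complementarity problem $(q,M)$.

**Proof of Theorem 1.** Assume (4) at iteration $k$. Write $x=x^k$, $y=x^{k+1}$ and $\eta=\eta_k=r_{k+1}$. Suppose that

$$\mu=\max_j\,(x_j^*-y_j)/u_j>\eta,$$

and let $i$ attain the maximum. The vector $w=y+\mu u$ satisfies $w\ge x^*$ and $w_i=x_i^*$. Because $y\ge x-\eta u$, it also satisfies $w\ge x$. By Lemma 1 and (3.1)–(3.3),

$$0\ge f_i(x^*)\ge f_i(w)=\varphi_i(w,w)\ge\varphi_i(w,x)>\varphi_i(y,x)\ge0.$$

This contradiction shows that $x^*-y\le\eta u$.

If instead $\mu=\max_j(y_j-x_j^*)/u_j>\eta$, take $w=y-\mu u$. The same chain holds with every inequality reversed. Hence $|y-x^*|\le\eta u$. ∎

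## 4. THE VECTOR-CONTRACTION APPROACH FOR BISECTION

We now drop the Z-property. We first recall some matrix concepts from [9].

A *K-matrix* is a matrix with nonpositive off-diagonal entries and a nonnegative inverse. If $A$ is a K-matrix with diagonal part $D$, then $D$ has positive diagonal entries and $\rho(I-D^{-1}A)<1$. The comparison matrix $\hat B$ of $B$ has diagonal entries $|B_{ii}|$ and off-diagonal entries $-|B_{ij}|$. The matrix $B$ is an *H-matrix* if $\hat B$ is a K-matrix.

A *slope of $f_i$ in the variable $j$* is a quotient $(f_i(x+te_j)-f_i(x))/t$ with $t\ne0$. The hypothesis of this section is

(4.1) There is a K-matrix $A$ with $Au\ge0$ such that all slopes of $f_i$ in the variable $i$ are at least $A_{ii}$, and all its slopes in a variable $j\ne i$ have absolute value at most $|A_{ij}|$.

Changing one coordinate at a time shows that

$$\sigma\,(f_i(z)-f_i(x))\ge(A|z-x|)_i\qquad\text{if }\sigma=\pm1\text{ and }\sigma(z_i-x_i)\ge0. \tag{5}$$

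If $F$ satisfies (1) and $Gu\le u$, then $f(x)=x-F(x)$ satisfies (4.1) with $A=I-G$. Conversely, assume (4.1). Let $F_i(x)$ be the solution of the $i$-th condition in (2) when the other coordinates are fixed. It exists and is unique because $f_i$ is continuous and has slopes at least $A_{ii}>0$ in its own variable. By (2) and (5), this Jacobi map satisfies (1) with $G=I-D^{-1}A$. In particular, $(f,\Omega)$ has exactly one solution.

Conditions (2) and (5) also give $A|x^*-x^0|\le|f(x^0)|$ for every $x^0\in\Omega$. (In a row with $x_i^*=x_i^0$, the left side is nonpositive.) Therefore any $u>0$ with

$$Au\ge|f(x^0)| \tag{6}$$

satisfies both (3) and $Au\ge0$.

**Theorem 2.** *Let $B$ be an H-matrix with positive diagonal entries and $\hat Bu\ge0$. Suppose that*

*(4.2) all slopes of $f_i$ in the variable $i$ are at least $B_{ii}$;*

*(4.3) for $j\ne i$, all slopes of $f_i$ in the variable $j$ lie between $0$ and $B_{ij}$.*

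*Then the safeguarded algorithm with $p=0$ and $f^k(y)=f(x^k)+B(y-x^k)$ satisfies*

$$|x^k-x^*|\le2^{-k}u\qquad\text{for all }k.$$

Each iteration evaluates $f$ once and solves a linear complementarity problem with bounds, always with the same matrix $B$.

For an isotone map $F$ satisfying (1), with $Gu\le u$, take $B=I-G$. The iteration is then $x^{k+1}=x^k+h$, where $h$ solves

$$h=\max\big(-2^{-k-1}u,\ \min(2^{-k-1}u,\ Gh+F(x^k)-x^k)\big).$$

Thus $\lceil\log_2(1/\varepsilon)\rceil$ evaluations of $F$ locate its fixed point to within $\varepsilon u$, whatever $n$ and $\rho(G)$ may be. If $F_i$ is nonincreasing in some variable $j\neq i$, one changes the sign of $B_{ij}$.

The next theorem requires no directions of dependence. Let $J_i$ be a set of indices, containing $i$, such that $f_i$ depends only on the variables in $J_i$.

**Theorem 3.** *Assume (4.1). In each of the following cases, models can be constructed from $u$, the sets $J_i$ and the stated function values, without knowledge of $A$, so that (4) holds.*

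*(i) If $|J_i|\le d$ for all $i$, there are affine models with $p=d$. They use at most $2d$ values of each $f_i$ per iteration. The convergence factor is $1-1/(d+2)$.*

*(ii) If $f_i(x)=\sum_{j\in J_i}f_{ij}(x_j)$ for all $i$, there are affine models with $p=1$. They use two values of each $f_{ij}$ per iteration. The factor is $2/3$, whatever the sizes of the $J_i$.*

*(iii) If $|J_i|\le d$ for all $i$, there are piecewise affine models with $p=\sqrt d$. They use fewer than $4d$ values of each $f_i$ per iteration. The factor is $1-1/(\sqrt d+2)$.*

*In each case, all the evaluation points of an iteration are determined at its start.*

Part (i) is a Newton method with central differences. With $\alpha_{ij}^{\pm}=f_i(x^k\pm d\eta_ku_je_j)$, its model is

$$f_i^k(y)=\sum_{j\in J_i}\left[\frac{\alpha_{ij}^++\alpha_{ij}^-}{2|J_i|}+\frac{\alpha_{ij}^+-\alpha_{ij}^-}{2d\eta_ku_j}\,(y_j-x_j^k)\right]. \tag{7}$$

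In part (ii), each $f_{ij}$ is replaced by its chord over $[x_j^k-\eta_ku_j,\ x_j^k+\eta_ku_j]$. In both parts, the entries of the model matrix are slopes of $f$. It is therefore an H-matrix with positive diagonal entries.

Part (ii) includes the horizontal linear complementarity problem, written as $q+M\max(x,0)+M'\min(x,0)=0$. It applies when $M$ and $M'$ have positive diagonals and the entrywise minimum of their comparison matrices is a K-matrix. The entries $M_{ij}$ and $M'_{ij}$ may have opposite signs.

Both theorems follow from one comparison lemma.

**Lemma 2.** *Assume (4.1). Suppose that for every $k$, every $y\in\Omega^k$, every $z\in R^n$ and every $i$ with $|z_i-y_i|>r_{k+1}u_i$,*

$$\operatorname{sgn}(z_i-y_i)\,\big(f_i(z)-f_i^k(y)\big)\ge\big(A\max(|z-y|,\ r_{k+1}u)\big)_i . \tag{8}$$

*Then (4) holds for all $k$.*

**Proof.** Assume (4) at iteration $k$, and put

$$w=\max(|x^*-x^{k+1}|,\ r_{k+1}u),\qquad v=w-r_{k+1}u\ge0.$$

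If $v_i=0$, then $(Av)_i\le0$, since the off-diagonal entries of $A$ are nonpositive. If $v_i>0$, then Lemma 1 and (8), with $z=x^*$ and $y=x^{k+1}$, give $(Aw)_i\le0$. Since $Au\ge0$, we again have $(Av)_i\le0$.

Thus $Av\le0$. As $A^{-1}\ge0$, it follows that $v=0$, which is (4) at iteration $k+1$. ∎

In the next two proofs we write $x=x^k$ and $\eta=\eta_k$, and we let $\sigma=\operatorname{sgn}(z_i-y_i)$.

**Proof of Theorem 2.** Condition (4.1) holds with $A=\hat B$, and $r_{k+1}=\eta$. Let $y,z,i$ be as in Lemma 2. Since $|y_i-x_i|\le\eta u_i<|z_i-y_i|$, the difference $z_i-x_i$ has the sign $\sigma$.

Change $x$ into $z$ one coordinate at a time. This gives numbers $s\ge B_{ii}$ and $t_j\in[0,1]$ with

$$f_i(z)-f_i(x)=s(z_i-x_i)+\sum_{j\ne i}t_jB_{ij}(z_j-x_j).$$

Subtracting $(B(y-x))_i$ and multiplying by $\sigma$, we obtain

$$\sigma\big(f_i(z)-f_i^k(y)\big)\ge B_{ii}|z_i-y_i|-\sum_{j\ne i}|B_{ij}|\,\big|t_j(z_j-y_j)+(1-t_j)(x_j-y_j)\big|.$$

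The last absolute value is at most $\max(|z_j-y_j|,\eta u_j)$. This proves (8). ∎

**Proof of Theorem 3.** We first show that (8) holds for every model obtained by averaging. Suppose that for each $i$ and each $y\in\Omega^k$ there is a random vector $\xi$, taking finitely many values, such that

$$f_i^k(y)=\mathbb E f_i(\xi),\qquad \mathbb E\xi=y,\qquad |\xi-x|\le p\eta u. \tag{9}$$

The function $t\mapsto\mathbb E|t-\xi_j|$ is convex. When $|t-x_j|\ge p\eta u_j$, the difference $t-\xi_j$ does not change sign, so this function equals $|t-y_j|$. In particular it is at most $(p+1)\eta u_j$ at the two points $x_j\pm p\eta u_j$, and hence between them. Therefore, for every $z$,

$$\mathbb E|z-\xi|\le\max(|z-y|,\ r_{k+1}u). \tag{10}$$

Now let $|z_i-y_i|>r_{k+1}u_i$. Then $\sigma(z_i-x_i)>p\eta u_i$, so $\sigma(z_i-\xi_i)>0$ for every value of $\xi$. Thus (10) is an equality in row $i$, and (5) gives

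$$\sigma\big(f_i(z)-\mathbb Ef_i(\xi)\big)\ge\big(A\,\mathbb E|z-\xi|\big)_i .$$

The off-diagonal entries of $A$ are nonpositive, so (8) follows from (10).

It remains to construct $\xi$. In all three cases $p\ge1$, and we put $\xi_j=y_j$ for $j\notin J_i$. These coordinates do not affect $f_i$.

*(i)* On $J_i$, let $\xi$ equal $x\pm d\eta u_je_j$, for $j\in J_i$, with probability

$$\frac1{2|J_i|}\pm\frac{y_j-x_j}{2d\eta u_j}.$$

These numbers are nonnegative, because $|J_i|\le d$ and $|y_j-x_j|\le\eta u_j$. They sum to one and give $\mathbb E\xi=y$. The expectation $\mathbb Ef_i(\xi)$ is (7).

*(ii)* Let the $\xi_j$, $j\in J_i$, be independent, with values $x_j\pm\eta u_j$ and means $y_j$. Then $\mathbb Ef_i(\xi)$ is the sum of the chords.

*(iii)* Let $\nu$ be the power of two with $d\le\nu<2d$. Let $H$ be a Hadamard matrix of order $\nu$, so that its entries are $\pm1$ and $H^TH=\nu I$. Identify $J_i$ with a set of columns of $H$. Define $\zeta\in R^\nu$ by

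$$\zeta_j=\frac{y_j-x_j}{\sqrt d\,\eta u_j}\quad(j\in J_i),$$

with the remaining entries zero, and put $c=H\zeta/\nu$. Then $H^Tc=\zeta$ and

$$\|c\|_1\le\sqrt\nu\,\|c\|_2=\|\zeta\|_2\le1 .$$

For $l=1,\dots,\nu$, let $\xi$ take the value with coordinates $x_j\pm\sqrt d\,\eta u_jH_{lj}$, $j\in J_i$, with probability

$$\max(\pm c_l,0)+\frac{1-\|c\|_1}{2\nu}.$$

These probabilities sum to one, and $H^Tc=\zeta$ gives $\mathbb E\xi=y$. On $J_i$ the $2\nu$ points do not depend on $y$, while the probabilities are continuous and piecewise affine in $y$. Defining $f_i^k$ by (9) completes the proof. ∎

## 5. LOWER BOUNDS FOR THE RATES

In this section $\Omega=R^n$ and $x^0=0$. A method may choose its evaluation points adaptively and may do unlimited computation between evaluations. A *round* is a batch of evaluations whose points are chosen together.

**Theorem 4.**

*(i) Fix any $B$ and $u$ as in Theorem 2. Consider a deterministic method that evaluates $f$ at most $N$ times and returns a point $x$. Over the functions satisfying (3), (4.2) and (4.3), the supremum of $\max_i|x_i-x_i^*|/u_i$ is at least $2^{-N}$.*

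*(ii) Let $d\ge2$ and $N,Q\ge1$ be integers such that*

$$\delta=\sqrt{\frac{2\ln(8QN^2)}{d-1}}<1 .$$

*In dimension $n=(N+1)(d-1)$, there are a matrix $A$ and sets $J_i$ with $|J_i|\le d$ that have the following property. For every randomized method that knows these data and uses $N$ rounds of at most $Q$ evaluations of $f$, some $f$ satisfying (3) and (4.1) with $u=e$ gives*

$$\|x-x^*\|_\infty\ge(1-\delta)^N$$

*with probability at least $3/4$.*

By Theorems 2 and 4(i), the least worst-case error of a deterministic method after $N$ evaluations is exactly $2^{-N}$. This holds in every dimension and for every admissible $B$. Part (i) is the classical optimality of scalar bisection [19]; what is new is that it is attained in $R^n$.

When $\delta\le1/2$, part (ii) shows that accuracy $\varepsilon$ requires

$$N\ge\sqrt{\frac{d-1}{8\ln(8QN^2)}}\ \ln\frac1\varepsilon$$

rounds. Theorem 3(iii) needs at most $\lceil(\sqrt d+2)\ln(1/\varepsilon)\rceil$ rounds, with $Q\le4dn$. The two bounds differ by a factor of order $\sqrt{\log(dN)}$. The proof of part (ii) adapts the hidden-chain technique of Nemirovski [14].

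**Proof of Theorem 4.** *(i)* Let $f_i(x)=B_{ii}x_i$ for $i>1$, and let $f_1(x)=B_{11}(x_1+\psi(x_1))$, where $\psi$ is continuous and nondecreasing. Every such $f$ satisfies (4.2) and (4.3).

An adversary keeps an interval $(a,b)$, initially $(-u_1,u_1)$. Suppose the next evaluation point has first coordinate $t$. If $t\le(a+b)/2$, the adversary answers with $\psi(t)=-2u_1$ and replaces $a$ by $\max(a,t)$. Otherwise it answers with $\psi(t)=2u_1$ and replaces $b$ by $\min(b,t)$. After $N$ evaluations, $b-a\ge2^{1-N}u_1$.

For every $t^*\in(a,b)$, there is a continuous nondecreasing $\psi$ that equals $-2u_1$ up to $a$, equals $2u_1$ from $b$ on, and has $\psi(t^*)=-t^*$. It agrees with all the answers and gives $x^*=t^*e_1$. Whatever point is returned, the supremum of its error over $t^*$ is at least $(b-a)/2$.

*(ii)* Divide $x$ into blocks $x_{(0)},\dots,x_{(N)}$ of length $\ell=d-1$. Let $s^0,\dots,s^N$ be independent uniform vectors in $\{-1,1\}^\ell$. Put $a_t=(1-\delta)^t$, and let $\pi_t$ be the projection onto $[-a_t,a_t]^\ell$. Define $f(x)=x-F(x)$, where

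$$F_{(0)}(x)=s^0,\qquad F_{(t+1)}(x)=s^{t+1}\max\Big(0,\ \tfrac1\ell(s^t)^T\pi_t(x_{(t)})-\delta a_t\Big).$$

Then (1) holds for the matrix $G$ with entries $1/\ell$ in the blocks $(t+1,t)$ and zeros elsewhere. This matrix is nilpotent and $Ge\le e$, so (4.1) holds with $A=I-G$. Each $f_i$ depends only on its own variable and the preceding block. The solution is $x^*_{(t)}=a_ts^t$, so (3) holds too.

Fix the random choices of the method. Consider a simulated run in which, during round $r=1,\dots,N$, the blocks $F_{(r)},\dots,F_{(N)}$ are replaced by zero. The answers in round $r$ depend only on $s^0,\dots,s^{r-1}$. Hence the points of round $r$ are independent of $s^t$ for every $t\ge r-1$.

A simulated answer at such a point $x$ differs from the true answer only if

$$(s^t)^T\pi_t(x_{(t)})>\ell\delta a_t\qquad\text{for some }t\text{ with }r-1\le t<N.$$

By Hoeffding's inequality, for each point and each $t$ this has probability at most $\exp(-\ell\delta^2/2)=1/(8QN^2)$. There are at most $QN^2$ such pairs. So the simulated and true runs coincide with probability at least $7/8$.

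The simulated output is independent of $s^N$. Each coordinate of its last block is at distance less than $a_N$ from at most one of the numbers $\pm a_N$. Its error is therefore less than $a_N$ with probability at most $2^{-\ell}$. Since $\delta<1$ forces $\ell\ge5$, the true run has error at least $a_N$ with probability at least $3/4$. Averaging over the random choices of the method, we find one choice of signs for which this remains true. ∎

## 6. THE COST OF THE SUBPROBLEMS

We now count all the arithmetic, in the cases where the models are affine. Real arithmetic operations, comparisons and exponentials each count as one operation. We use one published result.

**Linear solver** ([6] and [7]). *Let $S$ have $m$ nonzero entries, unit diagonal, and $\sum_{j\ne i}|S_{ij}|\le1-\gamma$ in every row. For $0<\tau<1/2$, a vector $z$ with $\|Sz-b\|_\infty\le\tau\|b\|_\infty$ can be computed in an expected number $m\log^{O(1)}(m/(\gamma\tau))$ of operations.*

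This is the reduction of diagonally dominant systems to Eulerian Laplacian systems in [7], combined with the Eulerian solver of [6]. Positive off-diagonal entries can be removed by the usual doubling of the variables to $(z,-z)$. The residual can be checked, so an unsuccessful randomized solve is simply repeated.

Let $m$ denote the number of nonzero entries of $B$ in Theorem 2, or $\sum_i|J_i|$ in Theorem 3.

**Theorem 5.** *Consider the setting of Theorem 2 (with $A=\hat B$), of Theorem 3(i), or of Theorem 3(ii), so that $p=0$, $d$ or $1$, respectively. Suppose that a number $\gamma\in(0,1/2]$ is given with*

*(6.1) $Au\ge\gamma Du$, where $D$ is the diagonal part of $A$.*

*Then, for $0<\varepsilon<1$, a point $x\in\Omega$ with $|x-x^*|\le\varepsilon u$ can be computed in $\lceil(2p+4)\ln(1/\varepsilon)\rceil$ iterations. Each iteration uses the function values stated in the corresponding theorem and $O(\log(1/\gamma))$ calls to the linear solver. Apart from the function evaluations, the expected total number of operations is*

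$$(p+1)\,m\,\log^{O(1)}(m/\gamma)\,\log(2/\varepsilon).$$

In particular, given $u$ and $\gamma$, a vector contraction with a bounded number of variables in each component can be solved in nearly linear time, if each component takes constant time to evaluate.

When $A$ is known, a sufficiently large multiple of $A^{-1}De$ satisfies (6) and (6.1), with $\gamma=\min(1/2,\,1/\|A^{-1}D\|_\infty)$. Nearly linear methods for such K-matrix systems are given in [1].

The proof follows an exponential penalty path, a classical device. It uses the fact that the derivative of an exponential changes by a bounded factor when its argument changes by a bounded amount. The same fact underlies the box-constrained Newton method of [8].

**Proof of Theorem 5.** It is enough to find a point of $\Omega^k$ within $\eta_ku/2$ of a solution of the subproblem. Indeed, the induction step of Section 4 places that solution within $(p+1)\eta_ku$ of $x^*$. We may therefore continue from the approximate point with the radius

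$$(p+\tfrac32)\eta_k=\Big(1-\frac1{2p+4}\Big)r_k ,$$

which gives the stated number of iterations.

*Normalization.* Substitute $y_i=x_i^k+\eta_ku_ih_i$, and divide each row of the model by its diagonal coefficient. The subproblem becomes $(c+Ph,\ Z)$, where $Z=\prod_i[a_i,b_i]\subset[-1,1]^n$. The model matrix has diagonal entries at least $A_{ii}$, and off-diagonal entries of absolute value at most $|A_{ij}|$. Hence (6.1) gives

$$P_{ii}=1,\qquad\sum_{j\ne i}|P_{ij}|\le1-\gamma. \tag{11}$$

On $Z$ we have $|(Ph)_i|<2$. Truncating each $c_i$ to $[-2,2]$ therefore changes no sign in (2), and we may assume $|c|\le2e$. Let $h^*$ be a solution. We need a point within $1/2$ of $h^*$ in the maximum norm.

Let $o_i$ and $\omega_i\le1$ be the midpoint and half-length of $[a_i,b_i]$. Put

$$L=12+2\ln(1/\gamma),\qquad W_i=\exp(-L\omega_i),\qquad h=o+z/L .$$

For $\lambda\ge1$ define

$$\Phi_i(z,\lambda)=L(c+Ph)_i+\lambda W_i\sinh z_i .$$

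Call $z$ *centered at $\lambda$* if $|\Phi_i(z,\lambda)|\le\frac14\lambda W_i\cosh z_i$ for all $i$. Since $|c+Po|\le4e$, the point $z=0$ is centered at $\lambda_0=16L\exp(L)$.

*One Newton step.* Let $z$ be centered at $\lambda$, and let $\Lambda$ be the diagonal matrix with entries $\Lambda_i=\lambda W_i\cosh z_i$. Compute $\Delta$ such that

$$\big|\big((P+\Lambda)\Delta+\Phi(z,\lambda)\big)_i\big|\le\Lambda_i/20\qquad\text{for all }i. \tag{12}$$

In a row where $|\Delta_i|$ is largest, (11) and (12) give $(\gamma+\Lambda_i)|\Delta_i|\le0.3\Lambda_i$. Thus $\|\Delta\|_\infty\le0.3$. By the addition formula for $\sinh$,

$$|\sinh(z_i+\Delta_i)-\sinh z_i-\Delta_i\cosh z_i|\le(\exp(0.3)-1.3)\cosh z_i\le0.05\cosh z_i .$$

Also $\cosh z_i\le1.35\cosh(z_i+\Delta_i)$. Therefore

$$|\Phi_i(z+\Delta,\lambda)|\le0.1\Lambda_i\le0.135\,\lambda W_i\cosh(z_i+\Delta_i).$$

For $\lambda'=\max(1,\lambda/1.1)$ it follows that

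$$|\Phi_i(z+\Delta,\lambda')|\le(1.135\lambda-\lambda')\,W_i\cosh(z_i+\Delta_i)\le\tfrac14\lambda'W_i\cosh(z_i+\Delta_i).$$

So $z+\Delta$ is centered at $\lambda'$. After $O(\log\lambda_0)=O(\log(1/\gamma))$ steps we reach a point centered at $1$.

To obtain (12), divide row $i$ of the Newton system by $1+\Lambda_i$. The resulting matrix satisfies the hypothesis of the linear solver, and the right side has maximum norm at most $1/4$. Since $\Lambda_i\ge\exp(-L)$, the tolerance $\tau=\exp(-L)/40$ suffices. This is a constant multiple of $\gamma^2$, so each step takes an expected number $m\log^{O(1)}(m/\gamma)$ of operations.

*Accuracy.* Let $z$ be centered at $1$, and suppose that $\|h-h^*\|_\infty>1/2$. Let $i$ attain this norm. By symmetry we may assume $h_i>h_i^*+1/2$. Then (11) gives $(P(h-h^*))_i>\gamma/2$. Together with the centering condition, this yields

$$L\big((c+Ph^*)_i+\gamma/2\big)<L(c+Ph)_i\le W_i\big(\tfrac58\exp(-z_i)-\tfrac38\exp(z_i)\big). \tag{13}$$

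If $h_i^*<b_i$, the left side of (13) is at least $L\gamma/2$, by (2). Since $h_i>a_i+1/2$, we have $z_i>L(1/2-\omega_i)$. The right side is then less than $\exp(-L/2)=\gamma\exp(-6)$, a contradiction.

If $h_i^*=b_i$, the left side is at least $-4L$. Now $z_i>L(\omega_i+1/2)$, so the right side is less than $\frac58-\frac38\exp(L/2)$. For $L\ge12$ this is less than $-4L$, again a contradiction.

Hence $\|h-h^*\|_\infty\le1/2$. Projecting $h$ onto $Z$ does not increase this distance, and gives the required point of $\Omega^k$. ∎

## 7. SOME CONCLUDING REMARKS

The vector-contraction condition has mainly served to prove that an iteration converges. The results above show that it also governs the difficulty of the problem. With known slope bounds and directions of dependence, a problem in $n$ variables needs exactly as many evaluations, in the worst case, as a problem in one variable. Without them, the number of rounds per digit is controlled by the number of variables in each component.

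The hypotheses have limits. The feasible set must be a rectangle, and a vector $u$ with the stated dominance property must be available. A contraction in the maximum norm need not satisfy (1), so general discounted stochastic games are not covered. Theorems 1 and 3(iii) bound the number of iterations but not the cost of their nonlinear subproblems. Theorem 5 counts exact operations and does not analyze rounding errors.

The most natural remaining question concerns blocks. In block relaxation methods, and in games with several variables per player, the absolute values in (1) are replaced by Euclidean norms of subvectors. Inequality (10) then fails, because the Euclidean distance from a point is not affine on a distant box. We do not know whether, for blocks of fixed size and sparse dependencies, a number of rounds polylogarithmic in $n$, $1/\gamma$ and $1/\varepsilon$ is still sufficient.
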